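# Gevrey Smoothness: the Frontier of Feasible Reinforcement Learning in Continuous MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A useful regret bound for a continuous Markov decision process (MDP) must be sublinear in the number of episodes $K$ and polynomial in the horizon $H$. For nonlinear systems, known bounds of this kind need either a uniformly regular value function or a prescribed form of the transition law, such as additive Gaussian noise. We show that neither is necessary.

We consider systems $s'=F(s,a,w)$ of fixed dimension. The map $F$, the Hölder density of the hidden noise $w$, and the Hölder reward are all unknown. If $F$ is analytic, or more generally Gevrey, our algorithm GRETEL has regret $\mathrm{poly}(H)K^{1-c}$ for some $c>0$. The system may be chaotic, and the noise may be non-additive, state-dependent, degenerate or absent. The condition is sharp: among classes defined by log-convex bounds on the derivatives of $F$ that allow instability, such a guarantee exists *if and only if* the class is Gevrey. These MDPs have no common local linear representation of subexponential size. The main tool is an extrapolation theorem, in total variation, for laws generated by polynomial maps.

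## 1 Introduction

Regret in tabular reinforcement learning (RL) is polynomial in the horizon [Azar et al., 2017]. In continuous spaces this can fail. An expanding system turns a perturbation of size $e^{-\Theta(H)}$ into a constant change of the return, and Maran et al. [2024b] use this effect to prove a lower bound exponential in $H$ for Lipschitz MDPs.

Maran et al. [2024a] therefore ask what makes a family of continuous MDPs both learnable (sublinear regret) and feasible (polynomial dependence on $H$). Their answer is local linearity of the Bellman backups. It covers *Mildly Smooth MDPs*, whose Bellman operator sends bounded functions to smooth ones, and which they identify as the largest known feasible family. Mild smoothness requires the noise to blur every change of the state-action pair. It fails for deterministic systems, and it typically fails for mechanical systems in which noise enters through a few actuators.

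A second line of work models the dynamics directly, as $s'=f(s,a)+w$. For Gaussian $w$, Kakade et al. [2020] obtain regret polynomial in $H$. For more general noise, the bounds of Osband and Van Roy [2014] and Curi et al. [2020] contain Lipschitz factors that can be exponential in $H$. Kakade et al. leave open the general system
$$s_{h+1}=F_h(s_h,a_h,w_h).\tag{1}$$

We determine how smooth $F_h$ must be for (1) to be feasible.

**Our contributions.**

(i) We prove that two polynomial generative models cannot agree on many past inputs and keep disagreeing on new ones. The bound is polynomial in the degree and in the *logarithm* of the resolution (Theorem 1).

(ii) We introduce *Locally Polynomial MDPs* and bound the regret of an optimistic algorithm on them (Theorem 2).

(iii) We deduce that (1) is feasible whenever $F_h$ is Gevrey, with no stability or non-degeneracy assumption (Theorems 3 and 4).

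(iv) We prove that Gevrey smoothness is necessary (Theorem 5), and that the regularity of the noise density cannot be dropped (Proposition 6).

(v) We show that local linearity is not necessary for feasibility (Proposition 7).

## 2 Background and set-up

**Markov decision processes.** We use the episodic setting of Maran et al. [2024a]. Let $\mathcal S=[-1,1]^{d_S}$, $\mathcal A=[-1,1]^{d_A}$ and $\mathcal Z=\mathcal S\times\mathcal A=[-1,1]^d$, and write $z=(s,a)$. The transition kernels $p_h(\cdot|z)$ and mean rewards $r_h(z)$ are unknown. Value functions are denoted by $Q_h^\pi,V_h^\pi$, and optimal ones by $Q_h^\star,V_h^\star$. The following assumption holds throughout.

**Assumption 1.** We have $0\le Q_h^\pi\le1$ for all $\pi$ and $h$. Given the past and the current pair $z_h$, the reward noise is centered and $1$-subgaussian.

**Agent's regret.** In episode $k$ the environment chooses any $s_1^k$ and the agent plays a policy $\pi_k$. The regret is
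$$R_K=\sum_{k=1}^K\big(V_1^\star(s_1^k)-V_1^{\pi_k}(s_1^k)\big).$$
We call a family of MDPs *feasible* if, for some constants $C,c>0$, an algorithm achieves $\mathbb E R_K\le CH^CK^{1-c}$ on all its members, for all $H$ and $K$. Dimensions and smoothness parameters are held fixed.

**Smooth functions.** Unless marked otherwise, norms are supremum norms. Fix $\nu\in(0,1]$. The norm $\|f\|_{\mathcal C^\nu}$ is the larger of $\|f\|$ and the $\nu$-Hölder constant of $f$. A positive sequence $\mathsf M=(M_j)_{j\ge0}$ is *Gevrey* if
$$M_j\le B^{j+1}(j!)^\gamma\quad\text{for all }j,\text{ for some }B,\gamma\ge1.$$
Used as bounds on $j$-th derivatives, these sequences describe analytic functions when $\gamma=1$. For $\gamma>1$ they also allow smooth functions of compact support.

**Noise and resolution.** Noise takes values in $\mathcal W=[-1,1]^{d_W}$. Densities on $\mathcal W$ are taken with respect to the uniform probability measure. The letter $\xi$ denotes an independent uniform point of $[-1,1]^{d_S}$.

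For a resolution $\eta\in(0,1]$, put $\ell=\log(e/\eta)$, and let $p_h^\eta(\cdot|z)$ be the law of $s'+\eta\xi$ with $s'\sim p_h(\cdot|z)$. The total variation distance between shifted cubes satisfies
$$\mathrm{TV}(x+\eta\xi,\ x'+\eta\xi)\le d_S\|x-x'\|/(2\eta).\tag{2}$$
For $X\ge2$, $\mathrm{poly}(X)$ denotes a quantity bounded by $X^C$, where $C$ depends only on the fixed parameters.

## 3 Locally Polynomial MDPs

Value functions of unstable systems can oscillate exponentially many times, so we represent the transition law instead.

**Definition 1 (Generator).** A *generator of size* $q\ge1$ is a pair $G=(F,\rho)$. Here $F:\mathcal Z\times\mathcal W\to[-2,2]^{d_S}$ is a polynomial map of degree at most $q$, and $\rho$ is a density on $\mathcal W$ with $\|\rho\|_{\mathcal C^\nu}\le q$. We write $P_G(\cdot|z)$ for the law of $F(z,w)+\eta\xi$ with $w\sim\rho$.

**Definition 2 (Locally Polynomial MDP).** Let $\mathcal I\in(0,1/2]$. Suppose that for each step $h$ the agent knows a partition of $\mathcal Z$ into at most $N$ Borel regions. The MDP is *$(N,q,\eta,\mathcal I)$-Locally Polynomial* if, for every $h$:

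1. The reward $r_h$ varies by at most $\mathcal I$ on each region.
2. If $h<H$, each region has a generator $G$ of size $q$ with $\mathrm{TV}(p_h^\eta(\cdot|z),P_G(\cdot|z))\le\mathcal I$ for all $z$ in the region.
3. $|V_h^\star(s)-V_h^\star(s')|\le\mathcal I$ whenever $\|s-s'\|\le\eta$.

In unstable systems the third condition forces $\eta$ to be exponentially small in $H$. Our bounds may therefore depend polynomially on $\ell$, but not on $1/\eta$.

**Limitations of known approaches.** Consider $s'=(a-a^\star)w/2$ with $w$ uniform, followed by unstable dynamics that reward staying at the origin. The agent must find $a^\star$ to precision $e^{-\Theta(H)}$, yet the mean of $s'$ carries no information about it.

Regression on the coefficients of $F$ is not available either. The noise is hidden, and very different maps can generate the same law. A priori, a wrong model could imitate the true one almost everywhere and differ sharply on an exponentially small set of inputs. Exponentially many such models would make exploration hopeless. The next theorem rules this out.

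**Theorem 1 (Extrapolation).** *There is $C_0\ge1$, depending only on $d_S,d_A,d_W,\nu$, with the following property. Let $\varepsilon\in(0,1/2]$ and $D=(q\ell/\varepsilon)^{C_0}$. Let $G_\star,G_1,\dots,G_T$ be generators of size $q$, and write*
$$\Delta_G(z)=\mathrm{TV}\big(P_G(\cdot|z),P_{G_\star}(\cdot|z)\big).$$
*If $z_1,\dots,z_T\in\mathcal Z$ satisfy, for every $t$,*
$$\Delta_{G_t}(z_t)>\varepsilon\qquad\text{and}\qquad \Delta_{G_t}(z_i)\le 1/D\ \text{ for all } i<t,$$
*then $T\le D$.*

The proof, in Appendix B, has three ingredients.

- There is one polynomial $g(z,s)$, built from $G_\star$, such that the masses of the connected components of $\{g\ne0\}$ determine every $\Delta_G$ up to $\varepsilon/2$.
- For fixed noise, the point $(z,F(z,w)+\eta\xi)$ can change component, as $z$ moves, only by crossing a zero of $g$.
- Such zeros are visible from other inputs. By Jensen's formula they create a dip in the potential $z\mapsto\int\log|g(z,s)|\,P_G(ds|z)$. This potential depends only on the law, and not on the map that generates it.

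### 3.1 Algorithm

Fix a finite set $\mathcal G$ of generators of size $q$ that approximates every such generator within $\mathcal I$ in total variation, uniformly in $z$. Appendix C shows that $\log|\mathcal G|\le\mathrm{poly}(q\ell/\mathcal I)$ suffices. Put
$$\iota=\log(8NHK|\mathcal G|^2/\delta),\qquad \beta_t=\sqrt{t\iota}+2\mathcal It .$$

Each region $\mathsf c$ of each step keeps its own data. At the $i$-th visit the agent records the pair $z_i$, the reward, and $y_i=s_i'+\eta\xi_i$, where $s_i'$ is the next state. The perturbation affects only the record, not the system. For $G,G'\in\mathcal G$, let $A_i$ be the set where the density of $P_G(\cdot|z_i)$ exceeds that of $P_{G'}(\cdot|z_i)$, and define
$$S_t(G,G')=\sum_{i\le t}\big(P_G(A_i|z_i)-\mathbf 1\{y_i\in A_i\}\big).$$

**Algorithm 1: GRETEL** (Generator REjection by TEsts, with Lipschitz envelopes). In each episode:

1. For each region $\mathsf c$, with $t$ past visits, keep the generators
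$$\mathcal G_{\mathsf c}=\{G\in\mathcal G: S_t(G,G')\le\beta_t\text{ for all }G'\in\mathcal G\}.$$
Use $\mathcal G_{\mathsf c}=\mathcal G$ at step $H$, or if this set is empty.
2. Let $\bar r_{\mathsf c}$ be the empirical mean reward plus $\sqrt{2\iota/t}$, or $1$ if $t=0$.
3. Set $V_{H+1}=0$. For $h=H,\dots,1$, for $z$ in a region $\mathsf c$ of step $h$, and for $y\in\mathbb R^{d_S}$, set
$$Q_h(z)=\bar r_{\mathsf c}+\max_{G\in\mathcal G_{\mathsf c}}\int V_{h+1}\,dP_G(\cdot|z)+5\mathcal I,$$
$$V_h(y)=\operatorname{clip}_{[0,1]}\ \inf_{s\in\mathcal S}\Big\{\sup_aQ_h(s,a)+\tfrac{\mathcal I}{\eta}\|y-s\|\Big\}.$$
4. At each step, play an action that maximizes $Q_h(s_h,\cdot)$ up to $\mathcal I$.

**GRETEL: regret bound.** The algorithm combines optimism with Scheffé tests [Devroye and Lugosi, 2001]. These components are standard. The new ingredient in the analysis is Theorem 1.

**Theorem 2.** *On an $(N,q,\eta,\mathcal I)$-Locally Polynomial MDP, for any $\varepsilon\in(0,1/2]$, with probability at least $1-\delta$ GRETEL satisfies*
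$$R_K\le H\varepsilon K+9H\,(q\ell/\varepsilon)^{2C_0}\big(\sqrt{NK\iota}+\mathcal IK\big).$$

The proof is in Appendix C. As in the bound of Maran et al. [2024a], the coefficient of $\mathcal IK$ does not depend on $N$. This lets us refine the partition until the approximation error is negligible.

## 4 From local polynomiality to Gevrey MDPs

**Definition 3 (Gevrey MDP).** Fix $L\ge1$. An MDP is *$\mathsf M$-smooth* if each $p_h(\cdot|z)$ is the law of $F_h(z,w)$ with $w\sim\rho_h(\cdot|z)$, where $F_h:\mathcal Z\times\mathcal W\to\mathcal S$ and
$$\|\partial^\alpha F_h\|\le M_{|\alpha|}\ \text{ for all multi-indices }\alpha,\qquad \|\rho_h\|_{\mathcal C^\nu(\mathcal Z\times\mathcal W)}\le L,\qquad \|r_h\|_{\mathcal C^\nu}\le L .$$
It is a *Gevrey MDP* if $\mathsf M$ is Gevrey.

The agent knows the dimensions and the smoothness constants. It does not know $F_h,\rho_h,r_h$, and it never observes $w$. The family includes:

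- deterministic analytic systems, including chaotic ones;
- actuator noise $f(s,a+\sigma w)$, whose law may be supported on an unknown curved set of lower dimension;
- multiplicative noise $f(z)+\Sigma(z)w$, where $\Sigma$ may lose rank at unknown places;
- every MDP with a jointly Hölder transition density and a Hölder reward, by taking $F_h(z,w)=w$.

**Theorem 3.** *For every $\mathcal I\in(0,1/2]$, a Gevrey MDP is $(N,q,\eta,\mathcal I)$-Locally Polynomial for a uniform grid partition, with*
$$N=O(\mathcal I^{-d/\nu}),\qquad \ell=O\big(H+\log(1/\mathcal I)\big),\qquad q=O(\ell^{\gamma+1}).$$

Together with Theorem 2, this gives our main result.

**Theorem 4.** *There are $C,c>0$, depending only on $d_S,d_A,d_W,\nu,L,B,\gamma$, and a tuning of GRETEL, such that on every Gevrey MDP, with probability at least $1-\delta$,*
$$R_K\le C\,H^C\,K^{1-c}\sqrt{\log(e/\delta)}.$$

In particular, the average regret falls below $\varepsilon$ within a number of episodes polynomial in $H$ and $1/\varepsilon$. No weaker growth condition on the derivatives suffices.

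**Theorem 5 (Dichotomy).** *Let $\mathsf M$ be log-convex with $M_j\ge9^j$. The family of $\mathsf M$-smooth MDPs is feasible if and only if $\mathsf M$ is Gevrey. If $\mathsf M$ is not Gevrey, even the deterministic members with a known reward form an infeasible family.*

The condition $M_j\ge9^j$ serves only to put an expanding cubic map in the class. The choice $M_j=9^je^{j^2}$ shows that infinite differentiability, with known bounds on all derivatives, is not enough.

The regularity of the noise density cannot be replaced by boundedness.

**Proposition 6.** *Let $d_W\ge2$ and $H\ge2$. There are known analytic maps $F_h$ and known rewards, with smoothness constants independent of $H$, with the following property. For every algorithm and every $K\le3^{H-2}/(4H)$, some noise density bounded by $2$ and independent of $z$ gives $\mathbb ER_K\ge K/8$.*

Finally, Theorem 4 cannot be obtained by choosing better linear features.

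**Proposition 7.** *Let $H\ge2$ and $M_j=9^j$. Suppose that one choice of partitions and features makes all deterministic $\mathsf M$-smooth MDPs of horizon $H$ Locally Linearizable, in the sense of Maran et al. [2024a], with inherent Bellman error at most $1/(8H)$. If the first step has $N_1$ regions and $d_1$ features, then*
$$N_1d_1\ge\tfrac78\,3^{H-2}-1 .$$

Theorems 3 and 4 are proved in Appendix D, and the remaining results in Appendix E.

## 5 Comparison with related works

| Work | Assumption on transitions | Dependence on $H$ | Dependence on $K$ |
|---|---|---|---|
| Sinclair et al. [2019] | Lipschitz | exponential if unstable | $K^{\frac{d+1}{d+2}}$ |
| Maran et al. [2024a] | Mildly Smooth | polynomial | $K^{\frac{\nu+2d}{2\nu+2d}}$ |
| Kakade et al. [2020] | linear in features, additive Gaussian noise | polynomial | $\sqrt K$ |
| Curi et al. [2020] | kernel model, additive subgaussian noise | exponential | kernel-dependent |
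| **Theorem 4** | any Gevrey map $F(s,a,w)$ | **polynomial** | $K^{1-c}$ |

Recent work sharpens the rate in $K$ for Sobolev transition densities [Hu and Simchi-Levi, 2026], treats exponential families [Li et al., 2022], and makes optimism scalable under additive noise [Sukhija et al., 2025]. Muehlebach et al. [2025] again list non-additive noise as an open direction. To our knowledge, no earlier bound is polynomial in $H$ for general analytic systems of the form (1).

**Key point: extrapolation of laws.** General frameworks reduce regret to a structural quantity, such as the eluder dimension [Russo and Van Roy, 2013], the witness rank [Sun et al., 2019] or the decision-estimation coefficient [Foster et al., 2021]. Theorem 1 bounds a quantity of eluder type for a model with no linear structure. Our passage from it to regret follows Russo and Van Roy [2013] and the $\ell_1$ variant of Liu et al. [2022].

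The proof of Theorem 1 uses the parametrization lemma of Yomdin and Gromov, in the polynomial form due to Binyamini and Novikov [2019]. It also borrows three ideas:

- identity testing through a partition adapted to the reference law [Diakonikolas et al., 2015];
- sublevel sets of empirical Christoffel functions [Lasserre and Pauwels, 2019];
- determinant doubling [Abbasi-Yadkori et al., 2011].

Our lower bounds use amplification as in Maran et al. [2024b]. Proposition 6 adapts the hidden-direction construction of Diakonikolas et al. [2017].

**Comparison with our work.** Gevrey and Mildly Smooth MDPs overlap, but neither family contains the other. Mild smoothness needs no regularity in the next state, while Gevrey MDPs need no smoothing.

Our exponents $C$ and $c$ are not explicit, and on the overlap the earlier rates in $K$ are better. Some dependence on the parameters is unavoidable. The family contains Hölder bandits, so $c$ must decrease with the dimension, and Appendix E shows that regret can be linear for $K$ of order $H^\gamma$. Like the algorithm of Maran et al. [2024a], GRETEL is not computationally efficient.

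## 6 Conclusion

For stochastic systems described by bounds on their derivatives, Gevrey smoothness is exactly what makes RL feasible. Chaos, degenerate noise and exponentially oscillating value functions do not prevent learning in polynomially many episodes. The optimal exponents remain open. In particular, we do not know whether regret $\mathrm{poly}(H)\sqrt K$ is attainable, up to logarithms, when the reward and the noise density are also analytic.

## A Table of notation

| Symbol | Meaning |
|---|---|
| $\eta$, $\ell$ | resolution, and $\log(e/\eta)$ |
| $q$, $N$, $\mathcal I$ | generator size, number of regions, approximation error |
| $\omega=(w,\xi)$ | all the randomness of a generator |
| $\Phi_G(z,\omega)$ | $F(z,w)+\eta\xi$, a point of $[-3,3]^{d_S}$ |
| $P_G$, $P_\star$ | law of $\Phi_G$, and $P_{G_\star}$ |
| $\Delta_G(z)$ | $\mathrm{TV}(P_G(\cdot\mid z),P_\star(\cdot\mid z))$ |
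| $X$ | $q\ell/\varepsilon$ |
| $E^z$ | the section $\{s:(z,s)\in E\}$ |

## B Extrapolation for polynomial generators

### B.1 Tools

A function on $\mathbb R^n$ is a *step function of complexity at most* $b$ if its value depends only on the signs of nonzero polynomials whose degrees sum to at most $b$. It is then locally constant off the zero set of their product. The complexity of a set is that of its indicator.

Below, $n$ is always bounded in terms of $d_S,d_A,d_W$. We use the following published facts, with $b\ge2$.

**(T1) Cylindrical decomposition** [Basu et al., 2006, Chapters 5 and 11]. Consider polynomials on $\mathbb R^n\times\mathbb R$ whose degrees sum to at most $b$. The space splits into $\mathrm{poly}(b)$ cells of complexity $\mathrm{poly}(b)$ on which they have constant signs. The nonempty fibers of a cell over $\mathbb R^n$ are either all points or all open intervals. In the second case the cell is a *band*. Moreover, a coordinate projection of a set of complexity $b$ has complexity $\mathrm{poly}(b)$.

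**(T2) Tubes** [Wongkew, 1993]. Take a grid of mesh $\tau$ on $[-1,1]^n$. The closed grid cubes that meet the zero set of a nonzero polynomial of degree at most $b$ have total volume at most $\mathrm{poly}(b)\,\tau$.

**(T3) Remez inequality** [Brudnyi and Ganzburg, 1973]. If $g$ has degree at most $b$ and $\max|g|=1$ on a box in $\mathbb R^n$, then $\{|g|\le\tau\}$ occupies at most a fraction $4n\tau^{1/b}$ of the box.

**(T4) Markov and Bernstein inequalities** [DeVore and Lorentz, 1993, Chapter 4], applied one variable at a time. Let $g$ have degree at most $b$, with $|g|\le1$ on $[-1,1]^n$. Then $|\partial_ig|\le b^2$ on this cube. Also $|g(y)|\le\exp(nb\sqrt{2a})$ for every $y\in\mathbb C^n$ within distance $a$ of the cube.

**(T5) Parametrization** [Binyamini and Novikov, 2019, refined algebraic lemma]. Let $Y\subset[0,1]^n$ have dimension $\mu$ and be defined by polynomial inequalities whose degrees sum to at most $b$. For every integer $m\ge1$, $Y$ is the union of the images of $\mathrm{poly}(b)\,m^\mu$ maps $\psi:(0,1)^\mu\to Y$ of class $C^m$, with $\|\partial^\alpha\psi\|\le\alpha!$ for $|\alpha|\le m$.

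We use (T5) through the following consequence.

**(T5′)** Such a set $Y\subset[-1,1]^d$ is the union of the images of $\mathrm{poly}(bm)$ continuous maps $\psi:(-1,1)^d\to Y$, each within $2^{-m}$ of a polynomial map of degree at most $m$.

To derive it, rescale the target and add dummy variables so that $\mu=d$. Cover $(0,1)^d$ by $O(1)$ open subcubes of half-side $1/(4d)$. On each subcube the Taylor remainder of order $m$ is at most $2d^m(4d)^{-m}\le2^{-m}$.

### B.2 Densities are nearly step functions

**Lemma 8.** *For every generator $G$ of size $q$ and every $z\in\mathcal Z$, the Lebesgue density $p$ of $P_G(\cdot|z)$ admits a step function $\hat p$ of complexity $\mathrm{poly}(X)$ with $0\le\hat p\le p$ and $\int\hat p\ge1-\varepsilon/8$.*

*Proof.* We have
$$p(s)=(2\eta)^{-d_S}\,2^{-d_W}\int_{\mathcal W}\rho(w)\,\mathbf 1\{\|F(z,w)-s\|\le\eta\}\,dw .$$
Put $\tau=\varepsilon/(8(2d_W+1))$ and $\tau'=\tau(\eta/3)^{d_S}$. Replace $\rho$ by its infimum on each cube of a grid of mesh of order $(\tau/q)^{1/\nu}$, fine enough to lower it by at most $\tau$. The integrand, extended by zero outside $\mathcal W$, becomes a step function of $(s,w)$. It has complexity $\mathrm{poly}(X)$ and values in $[0,q]$.

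We integrate out one coordinate of $w$ at a time. Let $\varphi(x,y)\in[0,q]$ be a step function of complexity $\mathrm{poly}(X)$ that vanishes for $|y|>1$. By (T1),
$$\bar\varphi(x):=\tfrac12\int\varphi(x,y)\,dy=\tfrac12\sum_{\Xi}\varphi_\Xi\,\mathrm{len}_\Xi(x).$$
The sum runs over $n_0\le\mathrm{poly}(X)$ bands, on each of which $\varphi$ equals a constant $\varphi_\Xi>0$. The number $\mathrm{len}_\Xi(x)\in[0,2]$ is the length of the fiber of $\Xi$ over $x$. For $t>0$,
$$\{x:\mathrm{len}_\Xi(x)>t\}=\{x:\exists y,\ (x,y)\in\Xi,\ (x,y+t)\in\Xi\},$$
and this set has complexity $\mathrm{poly}(X)$ by (T1).

Round each length down to the largest number $2e^{-j\tau}$ strictly below it, with $1\le j\le\lceil\tau^{-1}\log(q(n_0+1)/\tau')\rceil$. Round it to $0$ if there is no such number. There are $\mathrm{poly}(X)$ thresholds, so the result $\varphi'$ is a step function of complexity $\mathrm{poly}(X)$. It satisfies
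$$\max\{0,\ e^{-\tau}\bar\varphi-\tau'\}\le\varphi'\le\bar\varphi .$$

After $d_W$ such steps, divide by $(2\eta)^{d_S}$ to obtain $\hat p\le p$. Every function in the construction vanishes for $s\notin[-3,3]^{d_S}$. Hence
$$\int\hat p\ge e^{-d_W\tau}(1-\tau)-d_W\tau'(3/\eta)^{d_S}\ge1-(2d_W+1)\tau=1-\varepsilon/8.\qquad\blacksquare$$

### B.3 One polynomial tests all generators

**Lemma 9.** *Fix $G_\star$. There are a nonzero polynomial $g(z,s)$ of degree $\mathrm{poly}(X)$ and a family $\mathcal E$ of subsets of $\mathbb R^{d+d_S}$ such that:*

1. *the indicator of each $E\in\mathcal E$ is locally constant on $\{g\ne0\}$;*
2. *for every generator $G$ of size $q$ and every $z\in\mathcal Z$, some $E\in\mathcal E$ satisfies*
$$\Delta_G(z)\le P_\star(E^z|z)-P_G(E^z|z)+\varepsilon/2 .$$

*Proof.* Divide $\mathcal W\times[-1,1]^{d_S}$ into closed grid cubes $\Omega_j$ of mesh $\tau$. We choose $\tau$ below, with $1/\tau\le\mathrm{poly}(X)$. By (T1), each set
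$$E_j=\{(z,\Phi_{G_\star}(z,\omega)):z\in\mathcal Z,\ \omega\in\Omega_j\}$$
has complexity $\mathrm{poly}(X)$. Let $g$ be the product of the polynomials describing all these sets, and let $\mathcal E$ consist of all unions of the $E_j$. Property 1 follows.

Fix $G$ and $z$, and omit the conditioning on $z$. Let $p_G,p_\star$ be the two densities and $\hat p_G,\hat p_\star$ their approximations from Lemma 8. The set $A=\{\hat p_\star>\hat p_G\}$ has complexity $\mathrm{poly}(X)$, and
$$\Delta_G(z)=\int(p_\star-p_G)_+\le\int_A(\hat p_\star-\hat p_G)+\frac\varepsilon8\le P_\star(A)-P_G(A)+\frac\varepsilon4 .$$

Let $g_A$ be the product of the polynomials describing $A$. The polynomial $\omega\mapsto g_A(\Phi_{G_\star}(z,\omega))$ has degree $\mathrm{poly}(X)$. It is nonzero, because $\xi\mapsto\Phi_{G_\star}(z,w,\xi)$ is an invertible affine map. The density of $\omega$ is at most $q$. So, by (T2), the cubes on which this polynomial has a zero carry probability at most $\mathrm{poly}(X)\tau$. This bound is uniform in $G$ and $z$, and we choose $\tau$ to make it at most $\varepsilon/4$.

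For every other cube, the connected set $E_j^z$ avoids $\{g_A=0\}$, so it lies inside $A$ or is disjoint from $A$. Let $E$ be the union of the $E_j$ with $E_j^z\subset A$. Then $P_G(E^z)\le P_G(A)$ and $P_\star(E^z)\ge P_\star(A)-\varepsilon/4$. This gives property 2. $\blacksquare$

### B.4 A flat potential excludes nearby zeros

The next lemma concerns arbitrary sequences of points. The pair and the path it produces do not depend on the random polynomial.

**Lemma 10.** *There is $C_1=C_1(d)$ with the following property. Let $b\ge2$ be an integer, $\lambda\ge1$ and $\kappa\in(0,1/2]$. Let $z_1,\dots,z_T\in\mathcal Z$ with $T\ge(b\lambda/\kappa)^{C_1}$. Then there are indices $i<t$ and a continuous path $\Gamma\subset\mathcal Z$ from $z_i$ to $z_t$ such that the following holds.*

*Let $U$ be any random polynomial of degree at most $b$ with $e^{-\lambda}\le U\le1$ on $\mathcal Z$. If*
$$\mathbb E\log U(z_j)\le\mathbb E\log U(z_i)+\kappa\quad\text{for all }j<t,\tag{3}$$
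*then $\mathbb P\big(\min_\Gamma U<U(z_i)/4\big)\le3\kappa$.*

*Proof.* **Step 1: a set on which values are controlled by earlier points.** Let $J$ be an integer, chosen below. Let $v(z)\in\mathbb R^{n_J}$ list the orthonormal product Legendre polynomials of total degree at most $Jb$, for the uniform probability measure on $\mathcal Z$. Both $n_J$ and $\max_{\mathcal Z}\|v\|_2^2$ are $\mathrm{poly}(Jb)$.

Scan the points in order, maintaining a set $\mathcal B$ of *anchors* and the matrix
$$\Sigma=e^{-2J\lambda}I+\sum_{j\in\mathcal B}v(z_j)v(z_j)^\top .$$
Add $j$ to $\mathcal B$ whenever $v(z_j)^\top\Sigma^{-1}v(z_j)>1$. The first index is always added. Each addition at least doubles $\det\Sigma$, so
$$2^{|\mathcal B|}\le\big(1+|\mathcal B|\,e^{2J\lambda}\max\|v\|_2^2\big)^{n_J}.$$
Thus $|\mathcal B|\le\bar n$ for some $\bar n=\mathrm{poly}(Jb\lambda)$ that does not depend on $T$. Since $\log\bar n$ grows only logarithmically in $J$, we can fix $J=\mathrm{poly}(b\lambda/\kappa)$ with
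$$\frac{1+\log(\bar n+1)}{2J}+\lambda\sqrt{\frac{\log\bar n}{2J}}\le\kappa.\tag{4}$$

Some block of at least $(T-\bar n)/(\bar n+1)$ consecutive indices contains no anchor. Freeze $\mathcal B$ and $\Sigma$ at their values during this block. All these anchors precede the block, and all points of the block lie in
$$Y=\{z\in\mathcal Z:\ v(z)^\top\Sigma^{-1}v(z)\le1\}.$$
Let $\Pi=\theta^\top v$ be a polynomial with $e^{-J\lambda}\le\Pi\le1$ on $\mathcal Z$. Then $\|\theta\|_2\le1$. For $z\in Y$, the Cauchy–Schwarz inequality gives
$$\Pi(z)^2\le\theta^\top\Sigma\theta\le e^{-2J\lambda}+\sum_{j\in\mathcal B}\Pi(z_j)^2\le(\bar n+1)\max_{j\in\mathcal B}\Pi(z_j)^2.\tag{5}$$

**Step 2: choosing the pair.** The set $Y$ is cut out of $\mathcal Z$ by one inequality of degree at most $2Jb$. Apply (T5′) to it, and write $\tilde\psi$ for the polynomial approximation of a chart $\psi$. By (T4), every admissible $U$ is $e^{O(b)}$-Lipschitz on $[-2,2]^d$. Since $U\ge e^{-\lambda}$ on $\mathcal Z$, an order $m=O(b+\lambda+\log J)$ ensures
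$$e^{-1/(4J)}\le\frac{U(\tilde\psi(x))}{U(\psi(x))}\le e^{1/(4J)}\qquad\text{for all }x\in(-1,1)^d.\tag{6}$$

Put $k=bm$ and $a=\kappa^2/(2d^2k^2)$. Divide the domain of each chart into boxes of side at most $a/(6k)$. In total there are $\mathrm{poly}(b\lambda/\kappa)$ boxes. If $C_1$ is large enough, the block has more indices than there are boxes. It then contains $i<t$ such that, for one chart $\psi$,
$$z_i=\psi(x),\qquad z_t=\psi(x'),\qquad\|x-x'\|\le a/(6k).$$
Let $\Gamma$ be the image under $\psi$ of the segment $[x,x']$. If $x=x'$, the claim is trivial. Otherwise put $\mathbf e=(x'-x)/\|x'-x\|$.

**Step 3: counting zeros.** Let $U$ satisfy (3), and define $f(y)=U(\tilde\psi(x+y\mathbf e))$ for $y\in\mathbb C$. This polynomial has degree at most $k$, and $f(0)>0$. Let $Z$ be its number of zeros in $|y|\le a/3$.

Take independent copies $U_1,\dots,U_J$ of $U$, with zero counts $Z_1,\dots,Z_J$, and let $\Pi=U_1\cdots U_J$. By (5) and (6),
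$$\sup_{(-1,1)^d}|\Pi\circ\tilde\psi|\le e^{1/4}\sqrt{\bar n+1}\,\max_{j\in\mathcal B}\Pi(z_j),\qquad \Pi(\tilde\psi(x))\ge e^{-1/4}\,\Pi(z_i).$$
The polynomial $\Pi\circ\tilde\psi$ has degree at most $Jk$. By (T4), at the complex points $x+y\mathbf e$ with $|y|\le a$, its modulus is at most $e^{dJk\sqrt{2a}}=e^{J\kappa}$ times its supremum on the real cube. Jensen's formula on the disc $|y|\le a$ therefore gives
$$(\log3)\sum_{l=1}^JZ_l\le J\kappa+\frac{1+\log(\bar n+1)}2+\max_{j\in\mathcal B}\log\Pi(z_j)-\log\Pi(z_i).$$

Each $\log\Pi(z_j)$ is a sum of $J$ independent variables in $[-\lambda,0]$. Hoeffding's lemma and the subgaussian maximal inequality yield
$$\mathbb E\max_{j\in\mathcal B}\log\Pi(z_j)\le J\max_{j\in\mathcal B}\mathbb E\log U(z_j)+\lambda\sqrt{J\log(\bar n)/2}.$$
Take expectations in the Jensen bound, divide by $J$, and use (3) and (4). This gives $\mathbb EZ\le3\kappa$.

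**Step 4: conclusion.** With probability at least $1-3\kappa$ we have $Z=0$, so every root $y_l$ of $f$ has modulus greater than $a/3$. For $0\le y\le a/(6k)$,
$$\frac{|f(y)|}{f(0)}=\prod_l\Big|1-\frac y{y_l}\Big|\ge\Big(1-\frac1{2k}\Big)^k\ge\frac12 .$$
By (6), $U\ge\frac12e^{-1/2}U(z_i)\ge U(z_i)/4$ on $\Gamma$. $\blacksquare$

### B.5 Proof of Theorem 1

We may assume that $X$ exceeds a large constant. Indeed, multiplying $q$ by a constant only enlarges the class of generators, and the resulting factor is absorbed in $C_0$ because $X\ge2$.

Suppose that $T>D=X^{C_0}$. Put $\kappa=\varepsilon/40$. Take $g$ and $\mathcal E$ from Lemma 9, and let $b_0\le\mathrm{poly}(X)$ be an integer, at least $2$, that bounds the degree of $g$. Normalize $g$ so that $\max|g|=1$ on $\mathcal Z\times[-3,3]^{d_S}$.

**Step 1: moving the points into general position.** By (2) and (T4), every $\Delta_G$ is Lipschitz with constant $2d\,d_Sq^2/\eta$. Moving a point by at most
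$$\tau_0=\eta e^{-X}/(2d\,d_Sq^2)$$
therefore changes $\Delta_G$ by at most $e^{-X}$.

The density of $P_\star(\cdot|z)$ is at most $(2\eta)^{-d_S}$. By (T3), the average over $z\in\mathcal Z$ of $P_\star(\{s:|g(z,s)|\le2\zeta\}\,|\,z)$ is at most
$$4(d+d_S)(3/\eta)^{d_S}(2\zeta)^{1/b_0}.$$
Choose $\zeta$ to make this equal to $\kappa(\tau_0/2)^d$. Then $\lambda:=\log(2/\zeta^2)\le\mathrm{poly}(X)$.

A ball of radius $\tau_0$ centered in $\mathcal Z$ contains at least a fraction $(\tau_0/2)^d$ of $\mathcal Z$. So we can move each $z_j$ by at most $\tau_0$, staying in $\mathcal Z$, to obtain
$$P_\star\big(\{s:|g(z_j,s)|\le2\zeta\}\,\big|\,z_j\big)\le\kappa.\tag{7}$$
Put $\varepsilon_0=1/D+e^{-X}$. For $C_0$ and $X$ large enough, $\varepsilon_0\le\kappa/(4\lambda)$. The moved points satisfy
$$\Delta_{G_t}(z_t)>\varepsilon-\kappa,\qquad\Delta_{G_t}(z_j)\le\varepsilon_0\quad(j<t).\tag{8}$$

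**Step 2: flattening the potentials.** For a generator $G$, define
$$U_G(z)=\tfrac12\big(g(z,\Phi_G(z,\omega))^2+\zeta^2\big),\qquad u_G(z)=\mathbb E_\omega\log U_G(z).$$
The random polynomial $U_G$ has degree at most $b=\lceil2b_0q\rceil$ and takes values in $[e^{-\lambda},1]$ on $\mathcal Z$. The potential $u_G(z)$ is the integral against $P_G(\cdot|z)$ of a function with values in $[-\lambda,0]$ that does not depend on $G$. Hence
$$|u_G(z)-u_{G_\star}(z)|\le\lambda\,\Delta_G(z).\tag{9}$$

By the pigeonhole principle, $u_{G_\star}$ varies by at most $\kappa/2$ on a subsequence of length at least $D/(2\lambda/\kappa+1)$. Restrict to this subsequence. For $C_0$ large enough, Lemma 10 applies to it and gives $i<t$ and a path $\Gamma$.

Condition (3) holds for $U_{G_\star}$. It also holds for $U_{G_t}$: by (8) and (9), $u_{G_t}$ varies by at most $\kappa/2+2\lambda\varepsilon_0\le\kappa$ on the points preceding $z_t$.

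**Step 3: transporting the tests along the path.** Let $G\in\{G_\star,G_t\}$. By (7) and (8), we have $|g(z_i,\Phi_G(z_i,\omega))|>2\zeta$ with probability at least $1-2\kappa$. On that event, $U_G(z_i)>5\zeta^2/2$. Combining this with Lemma 10, with probability at least $1-5\kappa$,
$$\min_\Gamma U_G>5\zeta^2/8>\zeta^2/2 .$$

In that case the connected curve $\{(z,\Phi_G(z,\omega)):z\in\Gamma\}$ avoids $\{g=0\}$. Its two endpoints then belong to the same members of $\mathcal E$. Consequently
$$\big|P_G(E^{z_t}|z_t)-P_G(E^{z_i}|z_i)\big|\le5\kappa\qquad\text{for all }E\in\mathcal E .$$

Apply Lemma 9 to $G_t$ at $z_t$, and use the last inequality for both generators:
$$\Delta_{G_t}(z_t)\le\frac\varepsilon2+10\kappa+\Delta_{G_t}(z_i)\le\frac\varepsilon2+11\kappa<\varepsilon-\kappa .$$
This contradicts (8). $\blacksquare$

## C Regret bound

We prove Theorem 2. Write $D=(q\ell/\varepsilon)^{C_0}\ge2$.

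**The finite class.** The admissible maps $F$ form a ball in a normed space of dimension $O(q^{d+d_W})$. Take an $(\eta\mathcal I/d_S)$-net of this ball.

Take also an $\mathcal I$-net, in supremum norm, of the admissible densities. Rounding their values on a grid shows that its log-cardinality can be $O\big((q/\mathcal I)^{d_W/\nu}\log(q/\mathcal I)\big)$.

Each of the two replacements costs at most $\mathcal I/2$ in total variation, by (2) in the case of the map. The product of the two nets is therefore a valid $\mathcal G$, with $\log|\mathcal G|\le\mathrm{poly}(q\ell/\mathcal I)$. Each region of a step $h<H$ has some $G_\star\in\mathcal G$ within $2\mathcal I$ of $p_h^\eta$ throughout the region. Distances $\Delta_G$ in that region refer to this $G_\star$.

**Good event.** The set $A_i$ is determined before $y_i$ is drawn. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/2$ the following hold for all regions, all visit counts $t\ge1$ and all pairs $(G,G')$:

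- $\big|\sum_{i\le t}\big(p_h^\eta(A_i|z_i)-\mathbf 1\{y_i\in A_i\}\big)\big|\le\sqrt{t\iota}$;
- the average of the first $t$ reward noises has modulus at most $\sqrt{2\iota/t}$.

We work on this event. Replacing $p_h^\eta$ by $P_{G_\star}$ in the first sum gives the bound $\beta_t$. Taking $G=G_\star$ shows that $G_\star$ is never rejected.

For the pair $(G,G_\star)$ we have $P_G(A_i|z_i)-P_{G_\star}(A_i|z_i)=\Delta_G(z_i)$. So every retained $G$ satisfies
$$\sum_{i\le t}\Delta_G(z_i)\le S_t(G,G_\star)+\beta_t\le2\beta_t.\tag{10}$$

**Optimism.** Each $V_{h+1}$ takes values in $[0,1]$ and is $(\mathcal I/\eta)$-Lipschitz. Passing through $p_h^\eta$ gives
$$\Big|\int V_{h+1}\,dP_{G_\star}(\cdot|z)-\int V_{h+1}\,dp_h(\cdot|z)\Big|\le3\mathcal I .$$
Assumption 1 implies $|r_h|\le1$. So, for $z$ in a region $\mathsf c$ with $t$ past visits,
$$-\mathcal I\le\bar r_{\mathsf c}-r_h(z)\le\mathcal I+2\sqrt{2\iota/(t\vee1)} .$$
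If $V_{h+1}\ge V_{h+1}^\star$ on $\mathcal S$, these two bounds give $Q_h\ge Q_h^\star+\mathcal I$.

Applying condition 3 of Definition 2 along a segment gives $V_h^\star(y)\le V_h^\star(s)+\mathcal I+(\mathcal I/\eta)\|y-s\|$ for $s,y\in\mathcal S$. Hence $V_h\ge V_h^\star$ on $\mathcal S$. By backward induction this holds at every step. In particular, the clipping at $0$ is inactive, so $V_h(s)\le\sup_aQ_h(s,a)$ on $\mathcal S$.

**Sum of the model errors.** Fix a region with $T\ge1$ visits. Let $G_t$ attain the maximum in the definition of $Q_h(z_t)$ at the $t$-th visit. Call this visit *bad* if $\Delta_{G_t}(z_t)>\varepsilon$.

Process the bad visits in order. Put visit $t$ into the first bucket whose current members $i$ all satisfy $\Delta_{G_t}(z_i)\le1/D$, opening a new bucket if necessary. By Theorem 1, each bucket has at most $D$ members.

If visit $t$ enters bucket $j$, each earlier bucket contributes more than $1/D$ to the sum in (10). Hence $j\le1+2D\beta_T$. It follows that
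$$\sum_{t\le T}\Delta_{G_t}(z_t)\le\varepsilon T+D(1+2D\beta_T)\le\varepsilon T+3D^2\beta_T.\tag{11}$$

**Regret decomposition.** Add a superscript $k$ for the episode. Let $\Delta_h^k$ be the model error at step $h$, with $\Delta_H^k=0$, and let $t_h^k$ be the number of previous visits to the current region. Write $\mathsf d_h^k=V_h^k-V_h^{\pi_k}$. The bounds above and the choice of action give
$$\mathsf d_h^k(s_h^k)\le\int\mathsf d_{h+1}^k\,dp_h(\cdot|z_h^k)+\Delta_h^k+2\sqrt{\frac{2\iota}{t_h^k\vee1}}+10\mathcal I .$$

By optimism, $R_K\le\sum_k\mathsf d_1^k(s_1^k)$. Unroll the recursion. The resulting martingale has increments of range at most $2$, so it is at most $\sqrt{2HK\iota}$ with probability at least $1-\delta/2$.

The visit counts of all regions satisfy $\sum T\le HK$ and $\sum\sqrt T\le H\sqrt{NK}$. Also $\sum_{t<T}(t\vee1)^{-1/2}\le3\sqrt T$. Together with (11), these give
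$$R_K\le H\varepsilon K+(3D^2+10)\,H\sqrt{NK\iota}+(6D^2+10)\,H\mathcal IK .$$
Since $D\ge2$, both coefficients are at most $9D^2$. $\blacksquare$

## D Gevrey MDPs

### D.1 Proof of Theorem 3

**Resolution.** Each $F_h$ is $L_F$-Lipschitz in $z$, with $L_F=dB^2\ge1$. Let $L_h$ be the $\nu$-Hölder constant of $V_h^\star$.

Compare the Bellman backups at two pairs $z$ and $z'$. The reward and the density each contribute at most $L\|z-z'\|^\nu$. The map contributes at most $L_{h+1}L_F\|z-z'\|^\nu$. Thus $L_h\le2L+L_FL_{h+1}$, and so $L_h\le2LHL_F^H$. Condition 3 of Definition 2 holds with
$$\eta=\big(\mathcal I/(2LHL_F^H)\big)^{1/\nu}\le\mathcal I,\qquad\ell=O\big(H+\log(1/\mathcal I)\big).$$

**Degree.** Let $f$ be a coordinate of $F_h$, and put $\tilde f(\theta)=f(\cos\theta_1,\dots,\cos\theta_{d+d_W})$. Faà di Bruno's formula has at most $j!$ terms, so
$$|\partial_{\theta_i}^j\tilde f|\le B^{j+1}(j!)^{\gamma+1}.$$
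A Fourier coefficient whose largest frequency is $J$ therefore has modulus at most $B(Bj^{\gamma+1}/J)^j$, for every $j$. Taking $j=\lfloor(J/(eB))^{1/(\gamma+1)}\rfloor$ bounds it by $Be^{-j}$.

Since $\tilde f$ is even in each variable, its truncated Fourier series is a polynomial in the cosines. Summing the tail shows that polynomials of degree $q$ approximate $f$ within $C\exp(-cq^{1/(\gamma+1)})$. So some $q=O(\ell^{\gamma+1})$, with $q\ge L$, gives a polynomial map $\tilde F_h$ within $\eta\mathcal I/d_S$ of $F_h$. Its values lie in $[-2,2]^{d_S}$.

**Partition.** Use grid cubes of diameter at most $(\mathcal I/L)^{1/\nu}$, so that $N=O(\mathcal I^{-d/\nu})$. Condition 1 follows.

On a cube with center $z_0$, take the generator $(\tilde F_h,\rho_h(\cdot|z_0))$. Freezing the density costs at most $\mathcal I/2$ in total variation. By (2), replacing the map costs at most $\mathcal I/2$. This proves condition 2. $\blacksquare$

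### D.2 Proof of Theorem 4

Set $\varepsilon=K^{-c_0}$ and $\mathcal I=\varepsilon^{2C_0+1}$, with $c_0$ chosen below. If $\varepsilon>1/2$, then $R_K\le K\le2K^{1-c_0}$ and we are done.

Otherwise, Theorem 3 and the bound on $\log|\mathcal G|$ give
$$q\ell\le\mathrm{poly}(2H\log(eK)),\qquad N\iota\le\mathrm{poly}(2H\log(eK))\,\varepsilon^{-C_2}\log(e/\delta),$$
where $C_2$ does not depend on $c_0$. Theorem 2 becomes
$$R_K\le\mathrm{poly}(2H\log(eK))\,\big(\varepsilon K+\varepsilon^{-2C_0-C_2/2}\sqrt K\big)\sqrt{\log(e/\delta)} .$$
For $c_0=1/(4C_0+C_2+2)$, both terms in the parentheses equal $K^{1-c_0}$. Taking $c=c_0/2$ absorbs the powers of $\log K$. $\blacksquare$

## E Lower bounds

All instances use only the first coordinate of the state and of the action. The other state coordinates are sent to $0$.

They share the following *amplifier*. Let $H\ge2$ and $n=3^{H-2}$. For $2\le h<H$, set
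$$s_{h+1}=3s_h-4s_h^3 .$$
The only reward is $r_H=(1+s_H)/2$, observed without noise. The cubic is odd and maps $[-1,1]$ to itself, and its $j$-th derivative is bounded by $9^j$. By the triple-angle formula, $s_2=\sin\theta$ implies $s_H=\sin(n\theta)$.

### E.1 Proof of Theorem 5

If $\mathsf M$ is Gevrey, Theorem 4 with $\delta=1/(2K)$ gives feasibility. For the converse, define the nonincreasing function $\mathsf m(x)=\inf_{j\ge0}M_jx^{-j}$.

**Claim.** *If $\pi/(2n)\le\mathsf m(\pi K)$, then every algorithm has $\mathbb ER_K\ge K/2$ on some deterministic $\mathsf M$-smooth MDP.*

Put $\theta=\pi/(2n)$. For $k\in[K]$, define
$$x_k=-1+\frac{2k}K,\qquad\chi_k(x)=\Big|\frac1K\sum_{j=0}^{K-1}e^{\mathrm i\pi j(x-x_k)}\Big|^2 .$$
These nonnegative trigonometric polynomials sum to $1$ and satisfy $\chi_k(x_l)=\mathbf 1\{k=l\}$. Draw independent uniform signs $\sigma_1,\dots,\sigma_K$, and set
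$$F_1(s,a)=a\,\sin\theta\,\sum_{k=1}^K\sigma_k\chi_k(s).$$
We have $|F_1|\le1$. By Bernstein's inequality for trigonometric polynomials, every derivative of $F_1$ of order $j$ is at most $\theta(\pi K)^j\le M_j$ in modulus. So the MDP is $\mathsf M$-smooth.

Start episode $k$ at $x_k$, so that $s_2=a\sigma_k\sin\theta$. The action $a=\sigma_k$ earns $1$. Earlier episodes reveal nothing about $\sigma_k$, and the amplifier is odd, so the agent earns $1/2$ in expectation. Some choice of signs therefore gives expected regret at least $K/2$. This proves the claim.

Now suppose that the family, or just its deterministic members with this reward, is feasible. Then there is an integer $b\ge1$ such that, for all large $H$, the expected regret at $K=H^b$ is below $K/2$. By the claim, for large $H$,
$$\mathsf m(\pi H^b)<\tfrac\pi2\,3^{2-H}\le e^{-H}.$$
Since $\mathsf m$ is nonincreasing and bounded by $M_0$, it follows that $\mathsf m(x)\le C\exp(-x^{1/(2b)})$ for all $x>0$.

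By log-convexity, the infimum defining $\mathsf m(x)$ at $x=M_{j+1}/M_j$ is attained at the index $j$. Therefore
$$M_j\le\sup_{x>0}x^j\,\mathsf m(x)\le C\,(2bj/e)^{2bj}\le C\,(2b)^{2bj}(j!)^{2b}.$$
Thus $\mathsf M$ is Gevrey. $\blacksquare$

For $M_j=9^j(j!)^\gamma$ we have $\mathsf m(x)\ge\exp(-\gamma(x/9)^{1/\gamma})$. The claim then gives linear regret for $K$ up to a constant multiple of $H^\gamma$.

### E.2 Proof of Proposition 6

Take $s_2=\sin(\pi y)$ with $y=w_1+aw_2$, followed by the amplifier. The return is $(1+\sin(\pi ny))/2$. We compare the uniform noise law with the densities
$$\rho_{a^\star}(w)=1+\sin\big(\pi n(w_1+a^\star w_2)\big),\qquad a^\star\in[-1,1].$$
Under the uniform law every action has value $1/2$. Under $\rho_{a^\star}$, the action $a^\star$ has value $3/4$.

Fix an action $a$. The two Lebesgue densities of $y\in[-2,2]$ differ by
$$\tfrac14\int\sin\big(\pi n(y+(a^\star-a)w_2)\big)\,dw_2,$$
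where the integral is over the interval $\{w_2\in[-1,1]:|y-aw_2|\le1\}$. Their total variation distance is therefore at most $\min\{1,\,1/(\pi n|a-a^\star|)\}$. For every $a$, the average of this bound over a uniform $a^\star$ is at most
$$\int_0^2\min\Big\{1,\frac1{\pi nt}\Big\}\,dt=\frac{1+\log(2\pi n)}{\pi n}\le\frac H{2n}.$$

Couple the two processes episode by episode. Under the uniform law, the agent's actions do not depend on $a^\star$. So, on average over $a^\star$, the two histories differ with probability at most $KH/(2n)$. The average expected regret is then at least
$$\frac K4-\frac{K^2H}{2n}\ge\frac K8\qquad\text{whenever }K\le\frac n{4H}.\qquad\blacksquare$$

### E.3 Proof of Proposition 7

For $j=1,\dots,n$, take $s_2=\sin(\pi js_1/n)$, followed by the amplifier. These deterministic MDPs are $\mathsf M$-smooth, and
$$Q_1^\star(s,a)=\tfrac12\big(1+\sin(\pi js)\big).$$

In a Locally Linearizable MDP with inherent Bellman error $\mathcal I$, the function $Q_1^\star$ is uniformly within $H\mathcal I$ of a function that is linear in the features on each region [Maran et al., 2024a, Appendix B.1]. Let $\mathcal L$ be the span of these functions and the constants, restricted to the line on which only the first state coordinate varies. Then $\dim\mathcal L\le N_1d_1+1$.

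The functions $e_j(s)=\sqrt2\sin(\pi js)$ are orthonormal for the uniform law on $[-1,1]$. Since $H\mathcal I\le1/8$, each lies within distance $\sqrt2/4$ of $\mathcal L$. Writing $\mathsf P$ for the orthogonal projection onto $\mathcal L$,
$$N_1d_1+1\ge\operatorname{tr}\mathsf P\ge\sum_{j=1}^n\|\mathsf Pe_j\|_{L^2}^2\ge\frac78\,n.\qquad\blacksquare$$
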